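# Observable Chaos in the EIP-1559 Fee Market and the Arithmetic of the Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The EIP-1559 base fee is Li–Yorke chaotic in some markets, but this property may involve only a null set of initial conditions. We ask whether a typical trajectory is unpredictable, and how quickly. We work in the non-atomic model, with enough arrivals to fill each block and with valuations that have a positive $C^1$ density on a compact interval of width $w$.

For uniform valuations and step-size $d\le 1/4$, we locate the onset of chaos exactly. Beyond it, almost every trajectory has a positive Lyapunov exponent. The only exceptions are explicit resonant markets, which never occur for rational $d$.

We then let $w\to0$ for a valuation distribution of fixed shape, assuming that $\alpha=\ln(1+d)/\ln\frac{1+d}{1-d}$ is irrational. The topological entropy tends to $\ln 2$, whereas the Lyapunov exponent $\Lambda$ tends to zero at a rate governed by the continued fraction of $\alpha$. The ratio $\ln\Lambda/\ln w$ has lower limit $1$ and upper limit $\min\{\mu-1,2\}$, where $\mu$ is the irrationality exponent of $\alpha$.

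## 1 Introduction

Ethereum sells block space at a posted price, the *base fee*. Under EIP-1559, a full block multiplies this price by $1+d$ and an empty block multiplies it by $1-d$, where $d=1/8$. One purpose of the rule is to make fees predictable. Its incentives were studied by Roughgarden [1].

Leonardos, Monnot, Reijsbergen, Skoulakis and Piliouras [2] analyzed the rule as a dynamical system. They proved convergence for small step-sizes and constructed uniform valuations with an orbit of period three, which implies Li–Yorke chaos. Their numerical bifurcation diagrams show an abrupt passage between these regimes. Later work bounded the average block size whether or not the base fee converges [3].

Period three does not tell us what users will see, since a map can have it while almost every trajectory is eventually periodic. This leads to our question: *Is the chaos of EIP-1559 observed from a typical initial base fee? If so, what determines the rate at which predictions fail?*

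**Our results.** We use the non-atomic model of [2], with arrival rate $\lambda\ge1$ and a positive $C^1$ valuation density on an interval of width $w$.

For uniform valuations and $d\le1/4$, we classify the dynamics for all values of the remaining parameters (Theorem 3.6). Let $\kappa$ be the step-size times the elasticity of demand at equilibrium. There is a single period doubling at $\kappa=2$, and chaos starts at

$$\kappa=2+\frac{d^2}{1+d}.$$

For rational $d$, almost every trajectory has a positive Lyapunov exponent at *every* larger $\kappa$, so there are no periodic windows. For a countable dense set of step-sizes, sufficiently concentrated markets behave differently. They have period three, yet almost every trajectory locks into a cycle of full and empty blocks (Theorem 3.4).

Our main quantitative result concerns $w\to0$ for valuations of a fixed shape and irrational $\alpha$ (Theorem 4.3). The Lyapunov exponent is asymptotic to $\theta\ln(1/w)$, where $\theta$ is the fraction of blocks that are neither full nor empty. One might expect $\theta/w$ to converge. It never does, and good rational approximations of $\alpha$ can push $\theta$ down to order $w^2$, but no lower. For almost every $d$, we give an explicit asymptotic formula for $\theta$.

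The closest mathematical work is by Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras. They show that certain smooth interval maps close to a *rational* rotation have a cycle that attracts almost every point [4], and they study natural invariant measures for multiplicative weights [5]. Maps whose outer branches are proportional to the state also arise in cautious price adjustment [6, 7] and population control [8], where abrupt onsets of chaos and degenerate cycles have been described. Chaos without periodic windows is known as *robust chaos* [9]. We do not claim the rotation picture or the locking mechanism as new. To our knowledge, the classification for EIP-1559 and the quantitative laws for irrational rotations are new.

## 2 Model

We first recall the dynamics (Section 2.1), then change coordinates (Section 2.2) and define the property of interest (Section 2.3).

### 2.1 Non-Atomic Model

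Blocks have capacity $T$ and target $T/2$. Before each block, a mass $\lambda T$ of users arrives with valuations distributed according to $F$, and users who are not served leave. We absorb the miner's tip into the valuations and write $\overline F=1-F$. As in [2], the base fee satisfies $b_{t+1}=g(b_t)$, where

$$g(b)=b\left(1+d\min\{1,\,2\lambda\overline F(b)-1\}\right).$$

Throughout, we assume that $0<d<1$, that $\lambda\ge1$, and that $F$ is supported on $[L,U]\subset(0,\infty)$ with a density that is $C^1$ and positive on this closed interval. We write $w=U-L$, and $b^*$ for the unique positive fixed point.

Let $A\in[L,U)$ solve $\lambda\overline F(A)=1$. A block is full if $b\le A$, empty if $b\ge U$, and *partial* otherwise.

### 2.2 Logarithmic Coordinates

Set

$$\ell=\ln\frac{1+d}{1-d},\qquad \alpha=\frac{\ln(1+d)}{\ell}\in\left(0,\tfrac12\right),\qquad h=\frac{\ln(U/A)}{\ell}.$$

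In the coordinate $x=\ell^{-1}\ln(b/A)$, the update is a continuous map $f$ with

$$f(x)=x+\alpha\quad(x\le0),\qquad f(x)=x+\alpha-1\quad(x\ge h).$$

We call $M=[0,h]$ the *window*. On it, $f$ is $C^2$. We write $\sigma=-f'$ there, with minimum $\sigma_-$ and maximum $\sigma_+$. Every orbit enters the invariant interval $[\alpha-1,h+\alpha]$, and $\operatorname{ent}(f)$ denotes the topological entropy on this interval.

**Definition 2.1.** A market is *steep* if $\sigma_->1$. The step-size is *resonant* if $\alpha$ is rational. The market is *locked* if $\alpha=p/q$ in lowest terms and $h<1/q$.

*Remark 1.* If $\alpha=p/q$, then $(1+d)^{q-p}(1-d)^p=1$, so $d$ is an algebraic integer. Hence no rational $d\in(0,1)$ is resonant. Since $\alpha$ is a nonconstant analytic function of $d$, the resonant step-sizes are countable and dense.

### 2.3 Observable Chaos

We abbreviate "absolutely continuous invariant probability measure" to *acip*. Unless a measure is specified, "almost every" refers to Lebesgue measure.

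**Definition 2.2.** The base fee is *observably chaotic* if there are one or two ergodic acips such that, for almost every $b_0>0$, the empirical distribution of the orbit converges to one of them, and the Lyapunov exponent

$$\Lambda=\lim_{t\to\infty}\frac1t\ln|(g^t)'(b_0)|$$

exists, is positive, and depends only on that measure.

This property excludes attracting periodic orbits. Since orbits stay in compact subsets of $(0,\infty)$, the exponent is the same for $f$ and $g$.

## 3 Analysis

Outside the window, $f$ preserves distances. We will therefore study the base fee at its returns to a suitable interval.

### 3.1 Preliminaries

Our main external tool is the following.

**Theorem 3.1 ([10, 11]).** *Let $S$ be a piecewise $C^2$ self-map of a compact interval, with finitely many branches, each extending to a $C^2$ map on the closure of its domain. Suppose that $\inf|S'|>1$. Then $S$ has a finite, nonzero number of ergodic acips. Each has a density of bounded variation that is positive almost everywhere on its support, which is a finite union of closed intervals. Almost every orbit enters one of these supports.*

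We also use two classical facts about continuous self-maps of a compact interval. If there is no point of least period two, every orbit converges to a fixed point [12]. If the map is piecewise monotone, then [13]

$$\operatorname{ent}(f)=\max\Big\{0,\ \lim_{t\to\infty}\tfrac1t\ln\operatorname{Var}(f^t)\Big\},\tag{1}$$

where $\operatorname{Var}$ denotes total variation.

**Lemma 3.2.** *Suppose that $\sigma_->0$ and that almost every orbit enters a compact interval $Y$. Let $\tau:Y\to\{1,2,\dots\}$ be a step function with finitely many pieces. Suppose that $S=f^\tau$ maps $Y$ into itself, with $\inf|S'|>1$ in either the coordinate $x$ or the coordinate $b$. Then the base fee is observably chaotic and $\operatorname{ent}(f)>0$.*

*Proof.* After subdividing $Y$ at finitely many preimages of $0$ and $h$, we may apply Theorem 3.1. Each ergodic acip $\nu$ of $S$ gives an ergodic acip of $f$,

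$$\rho=\frac1{\int\tau\,d\nu}\sum_{i\ge0}f^i_*\big(\nu|_{\{\tau>i\}}\big).$$

This measure is equivalent to Lebesgue measure on its support $X$, a finite union of intervals. Almost every orbit enters such a support, and preimages of null sets under $f$ are null. Birkhoff's theorem therefore applies to almost every orbit, and gives

$$\Lambda=\frac{\int\ln|S'|\,d\nu}{\int\tau\,d\nu}>0.\tag{2}$$

Consequently $\int_X|(f^t)'|$ grows exponentially, and (1) gives $\operatorname{ent}(f)>0$.

It remains to count the measures. We have $f(X)\subset X$. If neither $0$ nor $h$ were interior to $X$, every iterate would be monotone on each component of $X$, and $\int_X|(f^t)'|$ would be bounded. Thus each support has $0$ or $h$ in its interior. Distinct ergodic measures are mutually singular, so these interiors are disjoint. Hence there are at most two. ∎

### 3.2 Chaos and Locking in Steep Markets

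Let $R$ be the rotation by $\alpha$ of the circle $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 3.3.** *In a steep market, let $J=f(M)=[h+\alpha-1,\alpha]$ and $I=J\cup M$. Then $I$ is an interval of length less than $1$, every orbit enters it, and $f(I)\subset J$. Viewed in $\mathbb T$, the arc $J$ is the complement of $(\alpha,\alpha+h)$, and $f=R$ on $I\setminus(0,h)$.*

*Proof.* Since $1-h=\int_M\sigma>h$, we have $h<1/2$, and so $h+\alpha-1<0$. Thus $I$ is an interval of length $\max\{1-h,1-\alpha\}$.

An orbit to the left of $0$ rises until it lands in $[0,\alpha]$. An orbit to the right of $h$ falls until it lands in $[h+\alpha-1,h]$. Both intervals lie in $I$.

For $x\in I$ with $x<0$, we have $x<f(x)<\alpha$. For $x\in I$ with $x>h$, we have $h+\alpha-1<f(x)<x\le\alpha$. Hence $f(I)\subset J$. The last assertion follows by reducing modulo $1$. ∎

**Theorem 3.4.** *In every steep market, $\operatorname{ent}(f)\le\ln2$, and the following hold.*

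1. *If the market is not locked, the base fee is observably chaotic.*
2. *If the market is locked, with $\alpha=p/q$, then almost every orbit is eventually periodic with period $q$ and eventually produces only full and empty blocks. Nevertheless, there is an orbit of period three.*

*Proof.* Every orbit enters $J$. Within $J$, a point has at most one preimage in $M$ and at most one outside $M$, because $R$ is injective. So $\operatorname{Var}(f^t|_J)\le2^t$, and (1) gives the entropy bound.

Suppose that the market is not locked. Then every $R$-orbit meets $M$ within a bounded time. By Lemma 3.3, every $f$-orbit enters $M$, and the first return time $\tau$ to $M$ is a step function with finitely many pieces. The first return map satisfies $|S'|=\sigma\ge\sigma_->1$, so Lemma 3.2 applies.

Suppose now that the market is locked. The arcs $M-i\alpha$, $0\le i<q$, are pairwise disjoint. The last one is $M+\alpha$, which meets $J$ only at its endpoints. The others lie in $J$. A point of $J$ outside all these arcs never meets $M$ and has period $q$.

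Apart from $0$ and $h$, the points of $M$ that return to $M$ thus form $q-1$ disjoint closed intervals, which do not cover $M$. Each is mapped onto $M$ by an expanding $C^2$ branch. Compositions of these branches have uniformly bounded distortion. Hence a fixed proportion of the points that return $t$ times fail to return again, and the set of points that return infinitely often is null.

Finally, $\alpha<1/2$ forces $q\ge3$. Composing the branches with return times $1$ and $2$ yields a fixed point of $f^3$ whose orbit leaves $M$. Its least period is three. ∎

*Remark 2.* Consider the exponential rule, in which the multiplier $1+dy$ is replaced by $e^{dy}$ (cf. [3]). In logarithmic coordinates it has the same form, with $\alpha=1/2$. Steepness gives $h<1/2$, and the argument for locked markets applies with a single branch. Almost every orbit then ends up alternating between full and empty blocks. In steep markets, observable chaos therefore depends on the asymmetry $(1+d)(1-d)\ne1$ of the linear rule.

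### 3.3 Bifurcation Diagram for Uniform Valuations

Let $F$ be uniform on $[L,U]$, and put

$$\kappa=\frac{2d\lambda b^*}{w}=d\left(\frac{2\lambda U}{w}-1\right),\qquad \eta=\frac{d^2}{1+d}.$$

In the coordinate $z=2d\lambda b/w$, the fixed point is $\kappa$, the window has endpoints $z_\pm=\kappa\pm d$, and the update is

$$G(z)=\begin{cases}(1+d)z,&z\le z_-,\\ (1+\kappa-z)z,&z_-\le z\le z_+,\\ (1-d)z,&z\ge z_+.\end{cases}$$

At the point $z=\kappa+u$ of the window,

$$\sigma=\frac{\kappa-1+2u}{1-u}.\tag{3}$$

The minimum is at $u=-d$, so the market is steep exactly when $\kappa>2+3d$. Below this value, part of the window contracts. The next lemma restricts the order in which an orbit can visit the different parts.

**Lemma 3.5.** *Let $d\le1/4$, $\kappa>2$ and $d(\kappa+d)<1$. Every orbit enters $K=[G(z_+),G(z_-)]$, and $G$ maps each component of $K\setminus\{\kappa\}$ into the other. Points of $K$ above $z_+$ are mapped below $z_-$.*

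*Proof.* On the window, $G'\le1-\kappa+2d<0$. So $G$ maps the window onto $K$ and exchanges the two sides of $\kappa$ there. Also $G(z_+)\le z_-$, because $z_+\ge2$.

An orbit below $z_-$ rises until it lands in $[z_-,G(z_-)]\subset K$. An orbit above $z_+$ falls until it lands in $[G(z_+),z_+]$, hence in $K$ or in the window. Thus every orbit enters $K$.

If $z\in K$ and $z\le z_-$, then $G(z_-)\ge G(z)\ge(1-d^2)z_+>\kappa$, where the last inequality is equivalent to $dz_+<1$. If $z\in K$ and $z\ge z_+$, then $G(z_+)\le G(z)\le(1-d^2)z_-<z_-$. ∎

**Theorem 3.6.** *Let valuations be uniform, $\lambda\ge1$ and $0<d\le1/4$.*

1. *If $\kappa\le2$, every orbit converges to $b^*$.*
2. *If $2<\kappa\le2+\eta$, there is a unique cycle of period two. It attracts every orbit that does not land on $b^*$.*
3. *If $\kappa>2+\eta$ and the market is not locked, the base fee is observably chaotic and $\operatorname{ent}(f)>0$.*
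4. *If the market is locked, then $\kappa>2+3d$ and almost every orbit is eventually periodic.*

*In particular, for rational $d\le1/4$, the base fee is observably chaotic if and only if $\kappa>2+\eta$.*

*Proof.* For $\kappa>2+3d$, the claims follow from Theorem 3.4 and Lemma 3.2. For $\kappa\le2+3d$,

$$h=\frac{\operatorname{artanh}(d/\kappa)}{\operatorname{artanh}d}\ge\frac{1-d^2}{\kappa}\ge\frac{15}{44}>\frac13,$$

so the market is not locked. Moreover $d(\kappa+d)\le3/4$, so Lemma 3.5 applies if $\kappa>2$. We split the range $\kappa\le2+3d$ into four cases and write $k=\kappa-1$.

**Case 1: $\kappa\le2$.** Suppose that $z_1<z_2$ form a two-cycle, and let $v=z_2/z_1\in(1,1+d]$. Since $1>1/v>1-d$, the point $z_2$ lies in the window and equals $1+\kappa-1/v$. Also $z_1\le1+\kappa-v$. Therefore

$$1+\kappa-1/v\le v(1+\kappa-v).$$

This simplifies to $\kappa\ge v+1/v>2$, a contradiction. Convergence follows from [12].

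**Case 2: $2<\kappa\le2+\eta$.** We begin with formulas that hold for all $2<\kappa\le2+d$. In this range $G(z_-)\le z_+$, so the upper component of $K\setminus\{\kappa\}$ lies in the window. On the lower component, in the coordinate $s=\kappa-z>0$, the second iterate is

$$H(s)=kQ(s)+Q(s)^2,\qquad Q(s)=\begin{cases}ks-s^2,&s\le d,\\ \kappa d-(1+d)s,&s\ge d.\end{cases}$$

Here $Q>0$ by Lemma 3.5. So $H$ increases up to $s=d$ and decreases afterwards. For $0<s\le d$,

$$H(s)-s=s(\kappa-s)\big[(\kappa-2)(1+s)-s^2\big].\tag{4}$$

If $\kappa\le2+\eta$, the bracket has a unique zero $s_0\in(0,d]$ and has the sign of $s_0-s$. In particular $H\le H(d)\le d$. Since $H$ is increasing on $(0,d]$, every $H$-orbit converges to $s_0$.

**Case 3: $2+\eta<\kappa\le2+d$.** Now (4) is positive on $(0,d]$. Put $\omega=H(d)-d>0$ and $Y=[d,d+\omega]$. Every $H$-orbit enters $Y$. Return times to $Y$ are bounded because $H(Y)$ is bounded away from $0$. Only countably many $G$-orbits land on $\kappa$, so by Lemma 3.2 it suffices to show that the first return map of $H$ to $Y$ is uniformly expanding.

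Let $\beta=k+2kd-2d^2$, and let $\chi=(k-2d)\beta$ be the left derivative of $H$ at $d$. On $Y$ we have $|H'|=(1+d)(k+2Q)$, so

$$(1+d)k\le|H'|\le(1+d)\beta.\tag{5}$$

On $[0,d]$, the derivative

$$H'(s)=k^2+2k(k-1)s-6ks^2+4s^3$$

is concave, and $H'(0)>1$. If $\chi\ge1$, then $H'\ge1$ on $[0,d]$, and (5) gives the required expansion.

Suppose that $\chi<1$. Then $k-2d<1/\beta$, and

$$\beta=(1+2d)(k-2d)+2d+2d^2<\frac{3}{2\beta}+\frac58.$$

This forces $\beta<8/5$. By (5), $|H'|<2$ on $Y$, so $H(Y)\subset(d-\omega,d+\omega]$. An excursion from $Y$ is therefore an increasing sequence in $(d-\omega,d)$.

Suppose that $H'(s)<1$ at a point $s$ of the excursion. By concavity, $\chi\le H'<1$ on $[s,d]$. Hence $H(s)-s\ge H(d)-d=\omega$, so $H(s)>d$ and the excursion ends. Each excursion thus has at most one contracting step, and the return map expands by at least $\chi k(1+d)$.

This product increases with $k$. At $k=1+\eta$, substitution gives $\chi=1-4\eta-\eta^2$. Since $\eta\le1/20$, we obtain

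$$\chi k(1+d)\ge(1-4\eta-\eta^2)(1+\eta)(1+d)>(1-4\eta)(1+d)=1+d-4d^2\ge1.$$

**Case 4: $2+d<\kappa\le2+3d$.** Take $Y=[\kappa,z_+]$ and measure derivatives in the logarithmic coordinate. By Lemma 3.5, a point of $K$ above $z_+$ produces an empty block followed by a full block. These two steps multiply $z$ by $1-d^2$, keep it above $\kappa$, and have logarithmic derivative $1$. So every orbit enters $Y$, the return times of $G^2$ to $Y$ are bounded, and only the first two steps of a return affect its derivative.

Start from $\kappa+u\in Y$. The next point is $\kappa-s$, where $s=ku+u^2$. If $s>d$, the expansion is $(k+2u)/(1-u)\ge k>1$, by (3). If $s\le d$, the expansion is

$$\frac{(k+2u)(k-2s)}{(1-u)(1+s)}.$$

In this case $u\le d/k\le1/5$. Using $k-1>d$ and $ku\le s\le d$, we find that the numerator exceeds the denominator by

$$(k-1)\big[k+1-(2k+1)u+u^2\big]-6ku^2-3u^3\ \ge\ d(2-d-u)-6ud\ \ge\ \frac{7d}{20}.$$

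Lemma 3.2 completes the proof. ∎

**Example 3.7.** At Ethereum's step-size $d=1/8$, with uniform valuations and $\lambda\ge1$, the base fee is observably chaotic exactly when

$$\frac wU<\frac{9\lambda}{77}.$$

The two-cycle is attracting only for $2<\kappa\le2+1/72$. This narrow range accounts for the abrupt transition reported in [2].

Lemma 3.5 also excludes period three for $2<\kappa<63/8$, so observable chaos starts well before that criterion can detect it. For instance, the left panel of Figure 2 in [2] shows a market without period three, with $\lambda=2$ and valuations in $[200,220]$. It has $\kappa=43/8$, so it is observably chaotic.

## 4 The Strength of Chaos in Concentrated Markets

We now estimate the Lyapunov exponent. Fix $\lambda\ge1$, a non-resonant $d\in(0,1)$, and $v_0>0$. Let valuations be distributed as $v_0+w\xi$, where $\xi$ has a fixed distribution $F_0$ with a positive $C^1$ density on a compact interval of length $1$. We take $w$ small. Constants may depend on $d,\lambda,v_0,F_0$, but not on $w$.

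### 4.1 Return Times and Continued Fractions

The window corresponds to a fixed interval of values of $\xi$, on which

$$w\sigma=-w+\frac{2d\lambda(v_0+w\xi)F_0'(\xi)}{1+d(2\lambda\overline F_0(\xi)-1)}.$$

As $w\to0$, this converges in $C^1$ to a positive function. Also, $h$ is continuous in $w$, and $h/w$ tends to a positive constant. Hence

$$\frac1{Ch}\le\sigma\le\frac Ch,\qquad \operatorname{Var}(1/\sigma)\le Ch.\tag{6}$$

In particular, the market is steep. Let $S=f^\tau$ be the first return map to $M$, and let $\nu$ be any of its ergodic acips. All statements below hold for every choice of $\nu$. Write $\bar\tau=\int\tau\,d\nu$. By Birkhoff's theorem and (2), the long-run fraction $\theta$ of partial blocks and the Lyapunov exponent satisfy

$$\theta=1/\bar\tau,\qquad \Lambda=\theta\big(\ln(1/w)+O(1)\big).\tag{7}$$

Let $\alpha=[0;a_1,a_2,\dots]$ have convergents $p_j/q_j$, and put $\Delta_j=|q_j\alpha-p_j|$. We use the standard relations [14]

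$$\Delta_{j-1}=a_{j+1}\Delta_j+\Delta_{j+1},\qquad q_j\Delta_{j-1}+q_{j-1}\Delta_j=1,\qquad \frac1{2q_{j+1}}<\Delta_j<\frac1{q_{j+1}}.$$

We also use the fact that $i\alpha$ is at distance at least $\Delta_{j-1}$ from the integers for $0<i<q_j$. The irrationality exponent of $\alpha$ is

$$\mu=1+\limsup_{j\to\infty}\frac{\ln q_{j+1}}{\ln q_j}\in[2,\infty].$$

Given $h$, choose $j$ with $\Delta_j<h\le\Delta_{j-1}$. Abbreviate $q=q_j$, $\delta=\Delta_j$, $\Delta=\Delta_{j-1}$, and set

$$m=\Big\lfloor\frac{\Delta-h}{\delta}\Big\rfloor+1,\qquad n=q_{j-1}+mq,\qquad \delta'=\Delta-m\delta.$$

Then $m\le a_{j+1}$, $0<\delta'<h$, $qh\le1$ and $q\delta'+n\delta=1$.

For $y\in M$, let $N(y)$ be the least $i\ge1$ with $y-i\alpha\in M$ modulo $1$. Slater's three-gap theorem [15] states that, apart from finitely many points, $N$ takes the values

$$q,\quad n,\quad n+q\qquad\text{on intervals of lengths}\qquad h-\delta,\quad h-\delta',\quad \delta+\delta'-h,$$

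respectively. The points $y-i\alpha$, with $y\in M$ and $0\le i<N(y)$, cover the circle exactly once. Thus $\int_MN=1$, and by Cauchy–Schwarz,

$$Z(h):=\int_MN^2=q^2(h-\delta)+n^2(h-\delta')+(n+q)^2(\delta+\delta'-h)\ \ge\ \frac1h.\tag{8}$$

Lemma 3.3 links $N$ to the base fee. For $x,y\in M$,

$$S(x)=y\ \text{ and }\ \tau(x)=i+1\quad\Longleftrightarrow\quad f(x)=y-i\alpha\ \text{ in }\mathbb T\ \text{ and }\ 0\le i<N(y).\tag{9}$$

### 4.2 Bounds on the Mean Return Time

When $\alpha$ is very close to a rational number, the rotation can avoid $M$ for a very long time. The next lemma shows that the base fee does not inherit this behavior in full, because one long excursion traps it near an edge of the window.

**Lemma 4.1.** *We have*

$$\sigma_-/e\ \le\ \bar\tau\ \le\ \min\{2q_{j+1},\ (\sigma_++3)q\}.$$

*If $\sigma_+\delta<\Delta-h$ and $\sigma_->eq$, then $\bar\tau\ge q\sigma_-/e$.*

*Proof.* **Counting returns.** The map $S$ is injective on each level set of $\tau$ and expands by at least $\sigma_-$. So the set of points whose first $t$ return times are prescribed has Lebesgue measure at most $h\sigma_-^{-t}$.

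Fix an integer $r\ge1$ and $0<\Gamma<\sigma_-/e$. The number of sequences of $t$ positive multiples of $r$ with sum at most $\Gamma rt$ is $\binom{\lfloor\Gamma t\rfloor}{t}\le(e\Gamma)^t$. By the Borel–Cantelli lemma, almost every orbit whose return times are all multiples of $r$ has mean return time at least $r\sigma_-/e$. Taking $r=1$ gives the first lower bound.

**The upper bound.** By (9), $\tau\le n+q\le2q_{j+1}$ almost everywhere. If $\sigma_+\delta\ge\Delta-h$, then $m\le\sigma_++1$, so $n+q\le(m+2)q\le(\sigma_++3)q$.

Suppose instead that $\sigma_+\delta<\Delta-h$. We treat the case $q\alpha\equiv\delta\pmod 1$. The other case is symmetric under $x\mapsto h-x$.

For $x\in[0,\delta]$, we have $f(x)=R(y)$, where

$$y=-\int_0^x\sigma\in[-\sigma_+\delta,0]\subset(h-\Delta,0].$$

Every point of $(h-\Delta,0]$ is at distance less than $\Delta$ from every point of $M$. Its first $q-1$ images under $R$ therefore miss $M$, and its $q$-th image is its translate by $\delta$. Repeating this argument shows that $S(x)\in[0,\delta]$, and that $\tau(x)$ is a multiple of $q$ no larger than $q\lceil\sigma_+\rceil$.

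For any $x\in M$, if $\tau(x)>q$, then $N(S(x))>q$ by (9). Hence $S(x)-\delta\notin M$, that is, $S(x)\in[0,\delta)$. Every orbit thus either has all its return times at most $q$, or eventually stays in $[0,\delta]$. In both cases its mean return time is at most $q\lceil\sigma_+\rceil$.

**The trapped case.** If also $\sigma_->eq$, the first lower bound gives $\bar\tau>q$. So $\nu$-almost every orbit enters $[0,\delta]$, and $\nu$ is carried by this forward invariant set. The counting argument with $r=q$ gives the last claim. ∎

When $m$ is small compared with $1/h$, we can estimate $\bar\tau$ more precisely. We use the Denjoy–Koksma inequality [16]. If $\varphi$ has total variation $V$ on $\mathbb T$, then its sum over any $q_i$ consecutive points of an $R$-orbit differs from $q_i\int\varphi$ by at most $V$.

**Lemma 4.2.** *There is a constant $c_0>0$ such that, whenever $mh\le c_0$,*

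$$\big|\bar\tau-Z(h)/2\big|\le Cm\,(m+a_1+\dots+a_j).$$

*If also $m\ge2$, then $\bar\tau\ge\delta n^2/16$.*

*Proof.* Let $\psi$ be the density of $\nu$, and let $\varphi$ be the density of $f_*\nu$ on $\mathbb T$. Thus $\varphi\circ f=\psi/\sigma$ on $M$, and $\varphi=0$ outside $J$. We take versions of minimal variation. By Theorem 3.1, $V=\operatorname{Var}\varphi$ is finite, and by (6),

$$V\le\operatorname{Var}(\psi/\sigma)+2\sup(\psi/\sigma)\le Ch\,(\operatorname{Var}\psi+\sup\psi).\tag{10}$$

The invariance of $\nu$ and (9) give, for almost every $y\in M$,

$$\psi(y)=\sum_{i=0}^{N(y)-1}\varphi(y-i\alpha).$$

Each value of $N$ is a sum of at most $m+2\le3m$ numbers from $\{q_{j-1},q\}$. The Denjoy–Koksma inequality therefore gives $\sup\psi\le3m(q+V)$.

The translates of the three intervals that occur in this sum have disjoint interiors. So the variations of $\psi$ inside the three intervals add up to at most $V$. Allowing for two jumps, we get $\operatorname{Var}\psi\le V+2\sup\psi$.

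Substituting these bounds in (10) yields $V\le Cmh(q+V)$. For $c_0$ small enough, we can absorb the last term to get $V\le Cmhq$. Hence

$$V\le q/2\qquad\text{and}\qquad V\le Cm.\tag{11}$$

Using (9) again,

$$\bar\tau=\int_M\sum_{i=0}^{N(y)-1}(i+1)\varphi(y-i\alpha)\,dy=\int_M\sum_{r=1}^{N(y)}\Sigma_r(y)\,dy,$$

where $\Sigma_r(y)=\sum_{i=N(y)-r}^{N(y)-1}\varphi(y-i\alpha)$ is a sum over $r$ consecutive orbit points.

The greedy algorithm writes each $r\le(m+2)q$ as a sum of at most $D=m+2+a_1+\dots+a_j$ denominators of convergents. Hence $|\Sigma_r-r|\le DV$. Since $\int_MN=1$,

$$\Big|\bar\tau-\frac{Z(h)+1}{2}\Big|\le DV.$$

Together with (11), this proves the first claim.

For $r\ge q$, (11) also gives $\Sigma_r\ge\lfloor r/q\rfloor\,q/2\ge r/4$. If $m\ge2$, then $N\ge n\ge2q$ on a set of measure $\delta$. Therefore $\bar\tau\ge\delta\sum_{r=q}^n r/4\ge\delta n^2/16$. ∎

### 4.3 The Arithmetic Law

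**Theorem 4.3.** *Fix $\lambda\ge1$, a non-resonant $d\in(0,1)$, and valuations $v_0+w\xi$ as above. As $w\to0$, the following hold.*

1. *The topological entropy tends to $\ln2$, whereas*
$$\Lambda=\theta\big(\ln(1/w)+O(1)\big),\qquad w^2/C\le\theta\le Cw.$$
2. *The Lyapunov exponent satisfies*
$$\liminf_{w\to0}\frac{\ln\Lambda}{\ln w}=1,\qquad \limsup_{w\to0}\frac{\ln\Lambda}{\ln w}=\min\{\mu-1,\,2\}.$$
3. *If $\mu=2$, then for every $\gamma>0$,*
$$1/\theta=Z(h)/2+O_\gamma(w^{-\gamma}),$$
*where $Z(h)\ge1/h$ is given by (8).*
4. *The ratio $\theta/w$ has no limit. It is bounded away from zero if and only if the partial quotients of $\alpha$ are bounded.*

*For almost every $d$, part 3 applies and the set of limit points of $\theta/h$ is exactly $[0,2]$.*

*Proof.* **Part 1.** The bounds on $\Lambda$ and $\theta$ follow from (6), (7), Lemma 4.1 and $q\le1/h$.

For the entropy, fix $r$. When $h$ is small, the arcs $M-i\alpha$ with $-1\le i<r$ are disjoint, so those with $i\ge0$ lie in $J$. Thus $S$ has branches onto $M$ with return times $1,\dots,r$. Each way of writing $t$ as an ordered sum of these numbers gives a subinterval that $f^t$ maps onto $M$, and these subintervals are disjoint. The exponential growth rate of the number of such sums tends to $\ln 2$ as $r\to\infty$. Now (1) and Theorem 3.4 give $\operatorname{ent}(f)\to\ln2$.

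**Two families of widths.** The remaining parts use the following observations. First, at $h=\min\{2\Delta_j,\Delta_{j-1}\}$, Lemma 4.1 gives

$$\bar\tau\le2q_{j+1}<2/\Delta_j\le4/h.\tag{12}$$

Second, take any sequence of indices along which $a_{j+1}\to\infty$. We claim that there are a subsequence and a constant $\varepsilon\in(0,1/4]$ such that

$$\bar\tau\ge\tfrac1{30}\min\{q_{j+1},q_j^2\}\qquad\text{at }h=\varepsilon/q_j.\tag{13}$$

For any such $\varepsilon$ and all large $j$ in the sequence, $\Delta_j<h<\Delta_{j-1}/2$. So $j$ is the index associated with $h$, and $\Delta-h>1/(4q)$. After passing to a subsequence, one of two cases holds.

- *The ratio $q_{j+1}/q^2$ tends to infinity.* By (6), we can choose $\varepsilon$ so that $\sigma_->eq$. Also $\sigma_+\delta=O(q/q_{j+1})=o(1/q)$, which is eventually below $\Delta-h$. Lemma 4.1 gives $\bar\tau\ge q\sigma_-/e>q^2$.
- *The ratio $q_{j+1}/q^2$ is bounded.* Choose $\varepsilon$ so that $mh\le\varepsilon q_{j+1}/q^2\le c_0$. We have $m\to\infty$ and $n\delta=1-q\delta'\ge1-qh\ge3/4$. Lemma 4.2 gives $\bar\tau\ge9/(256\,\delta)\ge q_{j+1}/30$.

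This proves (13).

**Part 2.** By part 1, we may replace $\ln\Lambda/\ln w$ by $\ln\bar\tau/\ln(1/h)$. The lower limit is $1$, by part 1 and (12). Since $q\le1/h$, the two upper bounds of Lemma 4.1 show that the upper limit is at most $\min\{\mu-1,2\}$. This settles the case $\mu=2$.

If $\mu>2$, choose indices with $\ln q_{j+1}/\ln q_j\to\mu-1$. Along them $a_{j+1}\to\infty$, and (13) gives the reverse inequality.

**Part 3.** If $\mu=2$, then $a_{i+1}=q_i^{o(1)}$. Since $j=O(\ln q)$ and $q\le1/h$, both $m$ and $a_1+\dots+a_j$ are $O_\gamma(h^{-\gamma})$ for every $\gamma>0$. In particular $mh\to0$, and Lemma 4.2 gives the claim.

**Part 4.** If the partial quotients are unbounded, (13) gives $\theta/h\to0$ along one sequence of widths, while (12) gives $\theta/h\ge1/4$ along another.

Suppose that they are bounded. Then $\bar\tau\le2q_{j+1}\le Cq\le C/h$, so $\theta/h$ is bounded away from zero. If it converged, part 3 would give $hZ(h)\to\zeta$ for some $\zeta\in[1,\infty)$.

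By (8), $Z$ is affine on each interval where $(j,m)$ is constant. A range $[h,2h]$ meets at most three values of $j$, and hence a bounded number of these intervals. So there are a fixed $c>0$ and arbitrarily small $h_1$ such that $s\mapsto h_1Z(h_1s)$ is affine on $[1,1+c]$. These affine functions would converge to $\zeta/s$, which is impossible.

**Typical step-sizes.** Almost every $\alpha$ has $\mu=2$ and unbounded partial quotients [14]. The same holds for almost every $d$, because $\alpha$ is a nonconstant analytic function of $d$. For such $d$, part 3 gives

$$\frac\theta h=\frac{2+o(1)}{hZ(h)}.$$

We have $hZ(h)\ge1$, and (13) shows that its upper limit is infinite. At $h=\Delta$, formula (8) gives $Z\le q^2(\Delta+3\delta)$, so $hZ\le1+3/a_{j+1}$. The lower limit is therefore $1$.

Finally, $(Z-1)/2=\int_MN(N-1)/2$ is the integral over $\mathbb T$ of the time that $R$ takes to reach $[0,h]$. It is continuous in $h$ by dominated convergence. The intermediate value theorem now gives all limit points in $[0,2]$. ∎

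**Example 4.4.** For $d=1/8$, the number $\alpha=\ln(9/8)/\ln(9/7)$ is irrational by Remark 1, so parts 1, 2 and 4 apply. As valuations concentrate, the topological entropy approaches one bit per block. Meanwhile the Lyapunov time $1/\Lambda$ grows at least as fast as a constant times $1/(w\ln(1/w))$. It equals $w^{-1+o(1)}$ if and only if $\ln(9/8)/\ln(9/7)$ has irrationality exponent $2$. We do not determine that exponent.

## 5 Conclusions

In the markets studied here, period three is neither necessary nor sufficient for a typical base fee trajectory to be unpredictable. For uniform valuations and rational $d\le1/4$, observable chaos begins at an explicit threshold and persists at every parameter beyond it. In concentrated markets, its presence and its strength depend on the arithmetic relation between the upward step $\ln(1+d)$ and the downward step $-\ln(1-d)$.

Our proofs use deterministic arrivals, the absence of a transaction pool, and a density that stays positive up to the edges of its support. Concentrated distributions with smooth tails, such as the normal, create critical points, and our expansion argument does not cover them. It remains open whether a version of Theorem 4.3 holds for most widths in that setting.
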